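\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Ken}{{\cal K}}
\newcommand{\Hen}{{\cal H}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Stopping Set Growth Rate and Limit Law of the Stopping Distance of Redundant Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Wadayama's redundant random ensemble is obtained by cutting a uniformly random binary $m\times n$ matrix into $t$ sub-blocks of $L$ rows and taking all nontrivial linear combinations of rows within each sub-block. In this paper, the gap between the known upper and lower bounds on the growth rate of its average stopping set (SS) weight distribution is closed. For fixed $t$ and $L/n\to\mu$, the growth rate at normalized weight $\ell<\mu$ is $h(\ell)+t\max_{k\ge1}\{\ell\log_2(2^k-1)-k\mu\}$, where $h$ is the binary entropy function. Where this rate is positive, the number of SSs of almost every matrix is asymptotically equal to the average. The limit law of the stopping distance $\Delta$ is then derived for every choice of $L$. If the design rate tends to $R\in(0,1)$, then $\Pr[\Delta>s]=e^{-\Lambda_s}+o(1)$ uniformly in $s$, where $\Lambda_s$ is the average number of nonempty SSs of size at most $s$. It follows that $\Delta$ is concentrated on two consecutive values when $L=o(n)$. For fixed $t$, the ratio $\Delta/n$ tends to the Gilbert--Varshamov distance $\delta$ if and only if $\mu\ge\delta\log_23$.

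\subsection*{Keywords}
Stopping set, Stopping distance, Redundant parity check matrix, Ensemble, Poisson approximation

\section{Introduction}
Belief propagation (BP) fails on the binary erasure channel (BEC) exactly when the erased positions contain a nonempty {\em stopping set} (SS) of the parity check matrix \cite{Di}. For low-density parity-check ensembles, Orlitsky et al.\ \cite{Orlitsky} computed the growth rate of the average number of SSs, and Rathi \cite{Rathi} studied the second moment. Schwartz and Vardy \cite{SV} asked how many linearly dependent rows are needed to remove the small SSs of a given code. Improved bounds on this number were given by Han and Siegel \cite{HS} and by Yakimenka et al.\ \cite{YSBK}.

Wadayama \cite{W} approached the effect of dependent rows through the {\em redundant random ensemble}, in which their number is controlled by an extension degree $L$. The main theorem of \cite{W} bounds the average SS weight distribution from above and below. For design rate $R$ and $L=\mu n$, it places the growth rate $\sigma(\ell)$ in the interval
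\begin{equation}\label{oldgap}
h(\ell)-(1-R)\le\sigma(\ell)\le h(\ell)-(1-R)(1-\ell/\mu),\qquad 0<\ell\le\mu,
\end{equation}
where $h$ is the binary entropy function. The two sides differ throughout this range, so the critical exponent, at which $\sigma$ first reaches zero, is left undetermined. Moreover, an average by itself bounds the stopping distance only from below.

Two other lines of work are close to this problem. In network coding, Claridge and Chatzigeorgiou \cite{CC}, following Gadouleau and Goupil \cite{GG}, found the distribution of the number of unit vectors in the row space of a random matrix. Their result expresses the average SS weight distribution through an alternating sum, and no novelty is claimed here for that identity. Secondly, for the largest extension degree the stopping distance is the minimum distance of a random linear code. Its normalized value tends to the Gilbert--Varshamov (GV) distance \cite{BF}. Hao, Huang, Livshyts and Tikhomirov \cite{HHLT}, building on Linial and Mosheiff \cite{LM}, found its limit law, with a superpolynomially small error in their main approximation. For smaller $L$, a smallest SS need not be the support of a codeword, and these results do not apply.

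In this paper, the inequalities (\ref{oldgap}) are replaced by an equality (Theorem \ref{thgrowth}). The upper bound is strict for $0<\ell<\mu$, and the lower bound is exact only for $\ell\le\mu/\log_23$. In the same regime, where $L$ is proportional to $n$, the average is shown to describe almost every matrix wherever the growth rate is positive (Theorem \ref{thtypical}), and the block error exponent of BP is obtained. Finally, the limit law of the stopping distance is proved for every $R\in(0,1)$ and every sequence of extension degrees, from $L=1$ to the largest one (Theorem \ref{thlaw}). This last theorem gives no rate of convergence.

Several tools are borrowed. The use of entropies of sub-configurations in a second moment argument for random linear codes is due to Mosheiff et al.\ \cite{MRRSW}. The separation of moments into linearly independent and dependent families follows \cite{LM,HHLT}, and size-biased coupling is a standard device of Poisson approximation \cite{BHJ}. The main work here is to identify the configurations that produce SSs and to control their correlations for all $L$.

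\section{Average SS weight distribution}
This section fixes the notation and states the earlier results that are used later.

\subsection{Stopping sets and redundant extension}
A set $T\subseteq[1,n]$ is an SS of a binary matrix with $n$ columns if no row has weight one on $T$. We write $\log$ for $\log_2$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

\begin{definition}[Redundant random ensemble \cite{W}]
Let $m=tL$, and let $H$ be a uniformly random $m\times n$ matrix over $F_2$, divided into sub-blocks $G_1,\ldots,G_t$ of $L$ rows each. The matrix $H^{(L)}$ has the $M\defeq t(2^L-1)$ rows $yG_i$, where $1\le i\le t$ and $y\in F_2^L\setminus\{0\}$.
\eop
\end{definition}

Let $X_w$ be the number of SSs of size $w$ of $H^{(L)}$, and put
\[
S_w\defeq E[X_w],\qquad \Lambda_s\defeq\sum_{w=1}^sS_w,\qquad \Delta\defeq\min\{w\ge1:X_w>0\}.
\]
Thus $\{S_w\}$ is the average SS weight distribution and $\Delta$ is the stopping distance. We say that the design rate is $R$ if $m/n\to1-R$ with $0<R<1$. The GV distance $\delta\in(0,1/2)$ is then defined by $h(\delta)=1-R$.

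A set $T$ {\em stops} $G_i$ if no vector in the row space of $G_i$ has weight one on $T$. Let $p_w$ be the probability of this event for $|T|=w\ge1$. The sub-blocks are independent, so
\begin{equation}\label{Sw}
S_w=\binom nw p_w^t .
\end{equation}
Let $K_i(T)$ be the space of vectors of $\ker G_i$ whose support lies in $T$. On the coordinates in $T$, it is the dual of the row space of $G_i$. Therefore $T$ stops $G_i$ if and only if the support of $K_i(T)$, meaning the union of the supports of its vectors, is all of $T$.

\subsection{Known results}
The following bounds are \cite[Theorem 2]{W}, written for one sub-block. They come from the first two moments of the number of $y\ne0$ for which $yG_i$ has weight one on $T$.

\begin{lemma}[Wadayama]\label{lemW}
With $x_w\defeq w(2^L-1)2^{-w}$,
\[
\max\{1-x_w,2^{-L}\}\le p_w\le\frac{1-w2^{-w}}{x_w+1-w2^{-w}}\le\frac1{1+x_w}.
\]
\eop
\end{lemma}

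Let $B_{w,k}$ be the number of $k$-dimensional subspaces of $F_2^w$ with full support. Let $\pi_{w,k}$ be the probability that $T$ stops $G_i$ and $\dim K_i(T)=k$. A linear map $F_2^w\to F_2^L$ with a prescribed kernel is an injection of the quotient space. Hence
\begin{equation}\label{exact}
p_w=\sum_{k=1}^w\pi_{w,k},\qquad
\pi_{w,k}=B_{w,k}\,2^{-kL}\prod_{r=0}^{w-k-1}(1-2^{r-L}),
\end{equation}
and on the event defining $\pi_{w,k}$ all $B_{w,k}$ kernels are equally likely. Inclusion--exclusion gives $B_{w,k}=\sum_j(-1)^j\binom wj\genfrac{[}{]}{0pt}{}{w-j}{k}_2$ in terms of Gaussian binomial coefficients. In this form, (\ref{exact}) follows from \cite[Theorem 1]{CC}.

\section{Asymptotic growth rate of the average SS weight distribution}
In this section, the terms of (\ref{exact}) are estimated within a constant factor. The growth rate and the critical exponent follow from these estimates.

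\subsection{Upper and lower bounds}
We begin with a monotonicity property.

\begin{lemma}\label{lemmono}
For $w\ge1$, we have $p_{w+1}\ge p_w$. Consequently, for $1\le s<n$,
\begin{equation}\label{geom}
\Lambda_{s+1}\ge\frac{n-s}{s+1}\Lambda_s .
\end{equation}
(Proof)
The map $(g_1,\ldots,g_w,v)\mapsto(g_1,\ldots,g_{w-1},g_w+v,v)$ on lists of columns is a bijection. If $y$ is in the kernel of $(g_1,\ldots,g_w)$, then $(y,y_w)$ is in the kernel of the image. A kernel with full support thus gives a kernel with full support. By (\ref{Sw}), $S_{w+1}\ge S_w(n-w)/(w+1)$, and summing over $w\le s$ gives (\ref{geom}).
\eop
\end{lemma}

The next bounds differ by the factor $16^t$, regardless of $n$, $L$ and $w$.

\begin{theorem}[Upper and lower bounds on $S_w$]\label{thbounds}
Let $1\le w\le n$ and $u_{w,k}\defeq(2^k-1)^{w-k}2^{-kL}$. For $\max\{1,w-L\}\le k\le w$, we have $u_{w,k}/4\le\pi_{w,k}\le4u_{w,k}$, and $\pi_{w,k}=0$ for all other $k$. With the sums taken over this range,
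\[
\binom nw\Bigl(\frac14\sum_ku_{w,k}\Bigr)^t\le S_w\le\binom nw\Bigl(4\sum_ku_{w,k}\Bigr)^t .
\]
(Proof)
Recall that $\prod_{r\ge1}(1-2^{-r})>1/4$. The product in (\ref{exact}) therefore lies in $[1/4,1]$ if $w-k\le L$, and it vanishes otherwise. The generator matrices $(I_k\,|\,A)$, where $A$ has no zero column, give $(2^k-1)^{w-k}$ distinct subspaces with full support. Conversely, there are $(2^k-1)^w$ matrices of size $k\times w$ without a zero column, and each subspace has $|GL_k(F_2)|\ge2^{k^2}/4$ generator matrices. Hence $(2^k-1)^{w-k}\le B_{w,k}\le4(2^k-1)^{w-k}$.
\eop
\end{theorem}

\subsection{Exact growth rate}
For $\mu>0$ and integers $k\ge1$, define
\[
f_k(\ell)\defeq\ell\log(2^k-1)-k\mu,\qquad
f(\ell)\defeq\begin{cases}\max_{k\ge1}f_k(\ell),&0\le\ell<\mu,\\ 0,&\ell\ge\mu.\end{cases}
\]
Since $f_k(\ell)\le-k(\mu-\ell)$, the maximum is negative and is locally taken over finitely many $k$. Also $f_k(\mu)=\mu\log(1-2^{-k})\to0$ as $k\to\infty$. Thus $f$ is continuous and nondecreasing.

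For $\ell<\mu$, let $\Ken$ be the set of maximizing $k$. The differences $f_{k+1}(\ell)-f_k(\ell)$ are nonincreasing in $k$, so
\begin{equation}\label{kset}
k\in\Ken\iff\theta_{k-1}\le\frac\ell\mu\le\theta_k,\qquad
\theta_0\defeq0,\quad\theta_k\defeq\Bigl(\log\frac{2^{k+1}-1}{2^k-1}\Bigr)^{-1}.
\end{equation}
In particular, $\theta_1=1/\log3$.

\begin{theorem}[Growth rate]\label{thgrowth}
Let $t$ be fixed, $L/n\to\mu>0$, $1\le w\le n$ and $w/n\to\ell$. Then $n^{-1}\log p_w\to f(\ell)$, and
\[
\lim_{n\to\infty}\frac1n\log S_w=\sigma(\ell)\defeq h(\ell)+tf(\ell).
\]
If $\ell<\mu$, then also $p_w=(1+o(1))\sum_{k\in\Ken}\pi_{w,k}$.\\
(Proof)
Let $\ell<\mu$, and choose $k_0$ with $k_0(\mu-\ell)>\mu$. By Theorem \ref{thbounds}, $\pi_{w,k}\le4\cdot2^{-k(L-w)}$. The sum of the terms with $k\ge k_0$ is therefore exponentially smaller than $\pi_{w,1}\ge2^{-L}/4$. Every remaining term with $k\le w$ equals $2^{nf_k(\ell)+o(n)}$. This proves both assertions about $p_w$ for $\ell<\mu$.

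For $\ell\ge\mu$, Lemma \ref{lemmono} gives $\liminf n^{-1}\log p_w\ge f(\ell')$ for every $\ell'<\mu$. Let $\ell'\to\mu$ and use $p_w\le1$. The assertion about $S_w$ follows from (\ref{Sw}).
\eop
\end{theorem}

Take $\mu=(1-R)/t$. The lower bound in (\ref{oldgap}) is the term $k=1$, and by (\ref{kset}) it is exact if and only if $\ell\le\mu/\log3$. The upper bound is strict for $0<\ell<\mu$, because $f_k(\ell)<\ell-\mu$ there. The true growth rate has infinitely many corners, at the points $\mu\theta_k$, $k\ge1$.

\subsection{Critical exponent}
The critical exponent of \cite{W} is $\alpha\defeq\inf\{\ell>0:\sigma(\ell)\ge0\}$. It is determined by the next corollary.

\begin{corollary}\label{corcrit}
Let $t$ be fixed, let the design rate be $R$, and put $\mu=(1-R)/t$. Then $\alpha$ is the unique zero of $\sigma$ in $(0,1/2)$. It satisfies $\alpha<\mu$ and $\alpha\le\delta$, and $\alpha=\delta$ if and only if $\mu\ge\delta\log3$.\\
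(Proof)
The function $\sigma$ is continuous and strictly increasing on $[0,1/2]$, and $\sigma(0)<0$. Moreover $\sigma(\delta)=t(f(\delta)-f_1(\delta))\ge0$, with equality exactly when $\delta\le\mu\theta_1$. Finally, $\alpha\ge\mu$ would give $\sigma(\alpha)=h(\alpha)>0$.
\eop
\end{corollary}

\begin{example}
Table \ref{tab} lists rounded values for $R=1/2$. The upper bound of \cite{W} is $\delta=0.110$ for every $t$. The best critical exponent of a regular bipartite ensemble of this rate is reported there as $0.065$. All five ensembles in the table exceed it, whereas the earlier lower bound shows this only for the first.
\eop
\begin{table}[htbp]
\caption{Critical exponent for $R=1/2$.}\label{tab}
\centering
\begin{tabular}{lccccc}
\hline\hline
$t$&2&3&4&5&6\\
\hline
Lower bound of \cite{W}&0.069&0.059&0.052&0.046&0.042\\
$\alpha$&0.110&0.107&0.089&0.077&0.068\\
Maximizing $k$&1&2&2&2&2\\
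\hline
\end{tabular}
\end{table}
\end{example}

\section{SS weight distribution of a typical matrix}
We now pass from the average to individual matrices. This requires information on the correlations between SSs.

\subsection{Pairs of sets}
Let $T,T'$ be sets of size $w$ with $|T'\setminus T|=j$. Let $c_j$ be the conditional probability that $T'$ stops a sub-block $G$, given that $T$ stops it. This number depends only on $L$, $w$ and $j$.

\begin{lemma}\label{lempair}
For $1\le j\le w$ and $p=p_w$,
\begin{gather}
0\le p(c_j-p)\le\min\{2^{w-j-L},\ x_w^2+x_wj2^{-j}\},\label{cov}\\
c_j\le c_1\le2^{w-1-L},\qquad 1-c_j\le j(1-c_1).\label{near}
\end{gather}
(Proof)
Let $g$ be the conditional probability that $T$ stops $G$, given the columns in $T\cap T'$. Then $E[g]=p$ and $E[g^2]=pc_j$, so $p(c_j-p)$ is the variance of $g$. By invariance under $GL_L(F_2)$, the function $g$ is constant on the event that these $w-j$ columns are linearly independent. That event fails with probability at most $2^{w-j-L}$, and $0\le g\le1$. This gives the first bound in (\ref{cov}).

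Let $Z$ and $Z'$ count the $y\ne0$ for which $yG$ has weight one on $T$ and on $T'$, respectively. Then $p(c_j-p)$ is the covariance of the events $Z>0$ and $Z'>0$, so it is at most $E[ZZ']$. The vectors $yG$ are uniform and pairwise independent. Hence
\[
E[ZZ']\le x_w^2+(2^L-1)(w-j+j^2)2^{-w-j}\le x_w^2+x_wj2^{-j}.
\]

By Jensen's inequality, $E[g^2]$ does not increase when fewer columns are revealed, so $c_j\le c_1$. If $j=1$ and $T'$ stops $G$, then the column in $T'\setminus T$ lies in the span of the other $w-1$ columns of $T'$. This gives $c_1\le2^{w-1-L}$. Lastly, join $T$ to $T'$ by $j$ exchanges of one element. If $T$ stops $G$ and $T'$ does not, the property is lost at some exchange. A union bound gives $p(1-c_j)\le jp(1-c_1)$.
\eop
\end{lemma}

\subsection{Witnesses of stopping sets}\label{secwit}
In this subsection, $t$ is fixed, $L/n\to\mu$, $0<\ell<\min\{\mu,1\}$, $\sigma=\sigma(\ell)$ and $\kappa=\max\Ken$. Let $W_n$ be a nonempty set of weights with $\max_{w\in W_n}|w/n-\ell|\to0$, and put $X=\sum_{w\in W_n}X_w$. Theorem \ref{thgrowth} holds along every sequence of weights, so it holds uniformly on $W_n$. In particular, $E[X]=2^{n\sigma+o(n)}$.

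A {\em system} is a list $U=(U_1,\ldots,U_t)$ of subspaces of $F_2^n$. Sums, intersections and inclusions of systems are taken componentwise, and $\dim U\defeq\sum_i\dim U_i$. A generator matrix of $U$ is formed by stacking bases of $U_1,\ldots,U_t$. The system is {\em present} if $U_i\subseteq\ker G_i$ for all $i$, which has probability $2^{-L\dim U}$.

\begin{definition}[Witness]
A system $V$ is a witness if the following two conditions hold.
\begin{enumerate}
\item All $V_i$ have the same support $T$, with $|T|\in W_n$, and $k_i\defeq\dim V_i\in\Ken$.
\item The empirical distribution of the columns in $T$ of a generator matrix is within total variation distance $n^{-1/4}$ of the uniform distribution on $\Omega\defeq\prod_i(F_2^{k_i}\setminus\{0\})$.\eop
\end{enumerate}
\end{definition}

A change of bases permutes $\Omega$, so the second condition does not depend on the bases. The support of a present witness is an SS. Let $Y$ be the number of present witnesses.

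\begin{lemma}\label{lemXY}
We have $E|X-Y|=o(E[X])$.\\
(Proof)
Let $Y'$ count the witnesses with $V_i=K_i(T)$ for all $i$. Then $Y'\le X$ and $Y'\le Y$. The product in (\ref{exact}) is at least $1-2^{w-L}$, so $E[Y']=(1-o(1))E[Y]$.

Fix $T$ and $k_1,\ldots,k_t\in\Ken$. A uniformly random system satisfying condition 1 is obtained by drawing the columns in $T$ independently from $\Omega$ and conditioning on full rank in each component. The conditioning event has probability $1-o(1)$, and so does condition 2, by Chebyshev's inequality. The last assertion of Theorem \ref{thgrowth} now gives $E[Y']=(1-o(1))E[X]$.
\eop
\end{lemma}

Let $\Hen(U)$ be the entropy of the column at a uniformly random position of a generator matrix of $U$. It does not depend on the bases. Put
\[
\Phi(U)\defeq\Hen(U)-\mu\dim U .
\]
At any position, the column of $U+U'$ carries the same information as the pair of columns of $U$ and $U'$. The column of $U\cap U'$ is a function of either one. Therefore
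\begin{equation}\label{submod}
\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U').
\end{equation}

Matrices with a bounded number of rows have only polynomially many column distributions. A distribution of entropy $\Hen$ belongs to at most $2^{n\Hen}$ matrices \cite[Chapter 11]{CT}. Furthermore, a system of bounded dimension has a bounded number of subsystems. Hence, if $r$ is fixed and ${\cal F}$ is a set of $r$-tuples of witnesses with $\Phi(V^1+\cdots+V^r)\le\phi$, then
\begin{equation}\label{types}
\sum_{(V^1,\ldots,V^r)\in{\cal F}}\Pr[V^1,\ldots,V^r\mbox{ are present}]\le2^{n\phi+o(n)}.
\end{equation}

A large average can be misleading when some part of the counted object is unlikely to occur. The next lemma excludes this for witnesses.

\begin{lemma}\label{lembal}
Uniformly over witnesses $V$ and systems $0\ne U\subseteq V$,
\[
\Phi(V)=\sigma+o(1),\qquad\Phi(U)\ge\min\{\sigma,\sigma/\kappa\}-o(1).
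\]
If $t\ge2$ and $U\ne V$, the lower bound can be increased by $|f(\ell)|/\kappa^2$.\\
(Proof)
Let $(\xi_1,\ldots,\xi_t)$ be zero with probability $1-\ell$, and uniform on $\Omega$ otherwise. Define $F(j_1,\ldots,j_t)$ as the joint entropy of the first $j_i$ bits of each $\xi_i$, minus $\mu\sum_ij_i$. Extending bases of the $U_i$ to bases of the $V_i$ shows that $\Phi(U)=F(j_1,\ldots,j_t)+o(1)$ with $j_i=\dim U_i$.

The joint law of the $\xi_i$ is invariant under permutations of the bits of any one $\xi_i$, and conditioning does not increase entropy. Thus $F$ is concave in each variable separately, as in Han's inequality \cite{Han}. For $J\subseteq[1,t]$, let $\psi(J)$ be the value of $F$ at the corner where $j_i=k_i$ for $i\in J$ and $j_i=0$ otherwise. Then $\psi(\emptyset)=0$, and for $J\ne\emptyset$,
\[
\psi(J)=h(\ell)+\sum_{i\in J}f_{k_i}(\ell)=\sigma+(t-|J|)|f(\ell)|.
\]
The choice $J=[1,t]$ gives $\Phi(V)$. Now let $J$ contain each $i$ independently with probability $j_i/k_i$. Applying concavity to one variable at a time, we get
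\[
F(j_1,\ldots,j_t)\ge E[\psi(J)]\ge\sigma\Pr[J\ne\emptyset]+|f(\ell)|\Pr[0<|J|<t].
\]
Since $U\ne0$, we have $\Pr[J\ne\emptyset]\ge1/\kappa$. If also $t\ge2$ and $U\ne V$, there are distinct $i,i'$ with $j_i>0$ and $j_{i'}<k_{i'}$. In that case $\Pr[0<|J|<t]\ge1/\kappa^2$.
\eop
\end{lemma}

\subsection{Concentration and block error exponent}
The following theorem, like Theorem \ref{thgrowth}, does not require $m<n$.

\begin{theorem}[Typical SS weight distribution]\label{thtypical}
Let $t$ be fixed, $L/n\to\mu>0$ and $w/n\to\ell\in(0,1)$. If $\sigma(\ell)>0$, then $X_w/S_w\to1$ in probability. If $\sigma(\ell)\le0$, then $\Pr[X_w>0]=2^{n\sigma(\ell)+o(n)}$.\\
(Proof)
First let $\ell<\mu$ and take $W_n=\{w\}$. Witnesses $V,V'$ with $V\cap V'=0$ are present independently. For all other pairs, (\ref{submod}) and Lemma \ref{lembal} give $\Phi(V+V')\le2\sigma-\min\{\sigma,\sigma/\kappa\}+o(1)$. By (\ref{types}),
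\[
E[Y^2]\le E[Y]^2+2^{n(2\sigma-\min\{\sigma,\sigma/\kappa\})+o(n)}.
\]
If $\sigma>0$, Chebyshev's inequality and Lemma \ref{lemXY} prove the claim. If $\sigma\le0$, then
\[
S_w\ge\Pr[X_w>0]\ge\Pr[Y>0]\ge E[Y]^2/E[Y^2]\ge2^{n\sigma-o(n)}.
\]

For $\ell\ge\mu$, we have $\sigma(\ell)=h(\ell)>0$. If $\ell>\mu$, then $p_w\to1$ by Lemma \ref{lemW}, and the claim follows from $X_w\le\binom nw$. If $\ell=\mu$, write $E[X_w^2]/S_w^2$ as the mean of $(c_j/p_w)^t$ over uniformly random $T'$, with $T$ fixed. Outside an exponentially small fraction of the sets $T'$, we have $j\ge\ell(1-\ell)n/2$. Since $p_w=2^{-o(n)}$, the ratio $c_j/p_w$ is then $1+o(1)$ by (\ref{cov}). For the other sets it is at most $1/p_w=2^{o(n)}$. Hence $E[X_w^2]/S_w^2\to1$.
\eop
\end{theorem}

The second part of the theorem determines the exponent of the decoding error probability. Below, $D(\cdot\|\cdot)$ is the binary divergence in bits.

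\begin{corollary}\label{corerr}
Let $t$ be fixed, let the design rate be $R$, and put $\mu=(1-R)/t$. The average block error probability $P_B$ of BP with $H^{(L)}$ on the BEC with erasure probability $\epsilon\in(0,1)$ satisfies
\[
\lim_{n\to\infty}-\frac1n\log P_B=\inf_{0\le\rho\le1}\{D(\rho\|\epsilon)+\Gamma(\rho)\},
\]
where $\Gamma(\rho)\defeq\min_{k\ge1}\{k(1-R)-\rho\log(1+(2^k-1)^t)\}$ for $\rho<\mu$, and $\Gamma(\rho)\defeq0$ for $\rho\ge\mu$.\\
(Proof)
Let $P_N$ be the probability that a given set of size $N\ge1$ contains a nonempty SS. Since $P_B=\sum_{N\ge1}\binom nN\epsilon^N(1-\epsilon)^{n-N}P_N$, it suffices to prove $n^{-1}\log P_N\to-\Gamma(\rho)$ whenever $N/n\to\rho$. For $\rho=0$ and for $\rho\ge\mu$, this follows from $p_N^t\le P_N\le\min\{1,2^Np_N^t\}$ and Theorem \ref{thgrowth}.

For $0<\rho<\mu$, the union bound $\sum_{w\ge1}\binom Nwp_w^t$ has exponent
\[
\max_{k\ge1}\max_{0\le y\le1}\{\rho h(y)+tf_k(\rho y)\}=-\Gamma(\rho)<0.
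\]
The inner maximum is attained at $y=(2^k-1)^t/(1+(2^k-1)^t)\in(0,1)$. Theorem \ref{thtypical}, applied with length $N$ and the optimal normalized weight $y$, gives the matching lower bound.
\eop
\end{corollary}

\section{Distribution of the stopping distance}
Throughout this section, the design rate is $R$. The number of SSs at the first weights where they appear is shown to be asymptotically Poisson. The cases of fixed $t$ and growing $t$ need different arguments.

\subsection{Fixed number of sub-blocks}

\begin{lemma}\label{lemfixed}
In the setting of Section \ref{secwit}, let $\mu=(1-R)/t$ and $\ell=\alpha$. If $E[X]\to\lambda\in(0,\infty)$, then $X$ converges in law to the Poisson distribution with mean $\lambda$.\\
(Proof)
By Lemma \ref{lemXY}, it suffices to show that the $r$-th factorial moment of $Y$ tends to $\lambda^r$ for each fixed $r$. Here $\sigma=0$, so (\ref{submod}) and Lemma \ref{lembal} give
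\begin{equation}\label{add}
\Phi(U+V)\le\Phi(U)+o(1)
\end{equation}
for every system $U$ and witness $V$. Call a tuple of witnesses {\em dependent} if their sum is not direct. We claim that, for some constant $\gamma>0$ and all large $n$, every dependent $r$-tuple of distinct witnesses satisfies $\Phi(V^1+\cdots+V^r)\le-\gamma$. By (\ref{add}), it is enough to treat a minimal dependent subfamily $V^1,\ldots,V^b$.

Suppose that $b=2$. Then $V^1\cap V^2$ is nonzero and is a proper subsystem of one of the two witnesses. For $t\ge2$, Lemma \ref{lembal} and (\ref{submod}) give $\Phi(V^1+V^2)\le-|f(\alpha)|/\kappa^2+o(1)$. For $t=1$ this case cannot occur, because $\mu=h(\delta)\ge2\delta>\alpha\log3$ implies $\Ken=\{1\}$.

Suppose that $b\ge3$. By minimality, there are an index $i$ and nonzero vectors $v^q\in V_i^q$ with $v^1+\cdots+v^b=0$. Put $\beta_q=1-2\,{\rm wt}(v^q)/n$. By the second condition on witnesses,
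\[
\beta_q=1-\alpha\frac{2^k}{2^k-1}+o(1),\qquad k=\dim V_i^q .
\]
Up to $o(1)$, this lies in $[1-2\alpha,1-\alpha]\subset(0,1)$. Order the witnesses so that $\beta_b$ is the largest, and consider the columns of $V^1,\ldots,V^{b-1}$ at a uniformly random position $\nu$. The sign $\prod_{q<b}(-1)^{v^q_\nu}$ is a function of these columns. Its mean is $\beta_b$ under their joint law, and $\prod_{q<b}\beta_q\le\beta_b^2$ under the product of their marginal laws. The two means differ by at least $\alpha(1-2\alpha)-o(1)$. By Pinsker's inequality, the divergence of the joint law from the product law, which is
\[
\sum_{q<b}\Hen(V^q)-\Hen(V^1+\cdots+V^{b-1}),
\]
is bounded below by a positive constant. The sum $V^1+\cdots+V^{b-1}$ is direct, and each $\Phi(V^q)$ is $o(1)$. Thus $\Phi(V^1+\cdots+V^{b-1})$ is bounded above by a negative constant, and (\ref{add}) proves the claim.

By (\ref{types}), dependent tuples contribute $o(1)$ to the factorial moment. Every other tuple contributes $\prod_q\Pr[V^q\mbox{ is present}]$. The sum of this product over all tuples, with repetitions allowed, is $E[Y]^r\to\lambda^r$. For a dependent tuple, the product is at most $2^{-L}$ times the joint probability. By (\ref{add}) and (\ref{types}), dependent tuples therefore contribute at most $2^{-L+o(n)}$ to $E[Y]^r$.
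\eop
\end{lemma}

\subsection{Growing number of sub-blocks}
Suppose that $t\to\infty$, that is, $L=o(n)$. Put $w^+\defeq L+\lceil3\log n\rceil=o(n)$. Then $tx_{w^+}\le1/n$, so $S_{w^+}\to\infty$ by Lemma \ref{lemW}. Hence
\begin{equation}\label{wplus}
\Lambda_{w-1}=O(1)\quad\mbox{implies}\quad w\le w^+\mbox{ for all large }n.
\end{equation}
Call a sequence $w=w(n)$ {\em critical} if $\Lambda_{w-1}=O(1)$ and $S_w$ is bounded away from zero. The next lemma collects the estimates needed at such weights. It is proved in the Appendix.

\begin{lemma}\label{lemtech}
Let $t\to\infty$ and let $w$ be critical. There are integers $j_0,a\in[1,w]$, with $aw=o(n)$, for which the following hold.
\begin{itemize}
\item[(i)] $c_j/p_w=1+o(1/t)$ uniformly for $j_0\le j\le w$.
\item[(ii)] $\sum_{1\le j<j_0}\binom wj\binom{n-w}jc_j^t\to0$.
\item[(iii)] Let $A\subseteq T$ with $|A|=a$ and $|T|=w$. Given that $T$ is an SS, the columns of $H$ outside $A$ are jointly within total variation distance $o(1)$ of the uniform distribution.\eop
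\end{itemize}
\end{lemma}

These estimates give the counterpart of Lemma \ref{lemfixed}.

\begin{lemma}\label{lemgrow}
Let $t\to\infty$ and let $w$ be critical. If $S_w\to\lambda\in(0,\infty]$, then $\Pr[X_w=0]\to e^{-\lambda}$.\\
(Proof)
Fix a set $T$ of size $w$. Let $H_*$ have the law of $H$ given that $T$ is an SS, and let $X_*$ count the SSs of size $w$ of $H_*^{(L)}$. By symmetry,
\begin{equation}\label{bias}
i\Pr[X_w=i]=S_w\Pr[X_*=i],\qquad i\ge1.
\end{equation}
Let ${\cal F}$ be a family of sets of size $w$ other than $T$. By (i) and (ii), the mean number of SSs of $H_*^{(L)}$ in ${\cal F}$ is at most
\begin{equation}\label{family}
(1+o(1))|{\cal F}|p_w^t+o(1).
\end{equation}
In particular, $E[X_w^2]=S_wE[X_*]\le(1+o(1))S_w(1+S_w)$. Chebyshev's inequality settles the case $\lambda=\infty$.

Let $\lambda<\infty$. By (iii), $H$ and $H_*$ can be coupled so that w.h.p.\ they agree outside $A$. The fraction of sets of size $w$ that meet $A$ is at most $aw/n=o(1)$. Thus w.h.p.\ none of them is an SS of $H^{(L)}$. By (\ref{family}), w.h.p.\ $T$ is the only one of them that is an SS of $H_*^{(L)}$. Therefore $X_*=X_w+1$ w.h.p., and (\ref{bias}) becomes
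\[
i\Pr[X_w=i]=\lambda\Pr[X_w=i-1]+o(1).
\]
The variables $X_w$ have bounded means and so are tight. The recursion forces every subsequential limit law to be Poisson with mean $\lambda$.
\eop
\end{lemma}

\subsection{Limit law}
The two cases combine into one statement that covers all extension degrees.

\begin{theorem}[Limit law of the stopping distance]\label{thlaw}
Let $m/n\to1-R$ with $0<R<1$, and let $L=L(n)$ be any sequence of divisors of $m$. Then
\[
\max_{1\le s\le n}\bigl|\Pr[\Delta>s]-e^{-\Lambda_s}\bigr|\to0 .
\]
(Proof)
Let $s=s(n)$ be arbitrary. By passing to subsequences, we may assume that $\Lambda_s\to\lambda\in[0,\infty]$ and that $t$ is constant or tends to infinity. The case $\lambda=0$ follows from Markov's inequality.

Let $t$ be constant. For every small constant $\gamma>0$, Theorem \ref{thgrowth} and Corollary \ref{corcrit} give
\begin{equation}\label{locate}
\Lambda_{\lfloor(\alpha-\gamma)n\rfloor}\to0,\qquad\Lambda_{\lfloor(\alpha+\gamma)n\rfloor}\to\infty.
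\end{equation}
If $0<\lambda<\infty$, it follows that $s/n\to\alpha<1/2$. By (\ref{geom}), the weights up to $s-\sqrt n$ contribute $o(1)$ to $\Lambda_s$. Lemma \ref{lemfixed}, with $W_n$ the set of integers in $(s-\sqrt n,s]$, gives $\Pr[\Delta>s]\to e^{-\lambda}$.

If $\lambda=\infty$, fix $\lambda'>0$ and let $s'\le s$ be the first index with $\Lambda_{s'}\ge\lambda'$. Then $s'/n\to\alpha$. Since $u_{w+1,k}=(2^k-1)u_{w,k}$, Theorems \ref{thbounds} and \ref{thgrowth} show that
\begin{equation}\label{ratio}
S_{w+1}=O(S_w)\quad\mbox{whenever }w/n\to\alpha.
\end{equation}
Thus $\Lambda_{s'}=O(1)$, and the preceding case gives $\limsup\Pr[\Delta>s]\le e^{-\lambda'}$. Let $\lambda'\to\infty$.

Now let $t\to\infty$. If $\Lambda_{w-1}=O(1)$, then (\ref{wplus}) and (\ref{geom}) give $S_w=(1-o(1))\Lambda_w$. For $0<\lambda<\infty$, the sequence $s$ is therefore critical, with $S_s\to\lambda$ and $\Lambda_{s-1}\to0$, and Lemma \ref{lemgrow} applies. For $\lambda=\infty$, let $w\le s$ be the first index with $\Lambda_w\ge1$. This sequence is critical. Along a further subsequence, either $S_w\to\infty$ or $\Lambda_w=O(1)$. In the latter case, $w+1\le s$ is critical and $S_{w+1}\to\infty$ by (\ref{geom}). In both cases, Lemma \ref{lemgrow} gives $\Pr[\Delta>s]\to0$.
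\eop
\end{theorem}

Let $s^*\defeq\min\{s:\Lambda_s\ge1\}$. Up to a shift by one, this is the ``typical stopping distance'' that \cite{W} defines from the average. The next corollary locates the actual stopping distance.

\begin{corollary}\label{cordist}
Under the assumptions of Theorem \ref{thlaw}, the following hold.
\begin{itemize}
\item[(a)] If $t$ is fixed, then $\Delta/n\to\alpha$ in probability, and $\Delta-s^*$ is bounded in probability. If in addition $(1-R)/t>\delta\log3$, then w.h.p.\ $\Delta$ equals the minimum distance of the code $\ker H$.
\item[(b)] If $L=o(n)$, there is a sequence $s_0(n)$ such that $\Delta\in\{s_0,s_0+1\}$ w.h.p.
\item[(c)] If $L=o(\sqrt{n/\log n})$ and $z\defeq\log(M/\ln t)$, then $z-\gamma<\Delta<z+1+\gamma$ w.h.p.\ for every fixed $\gamma>0$.
\end{itemize}
(Proof)
(a) The first two assertions follow from Theorem \ref{thlaw}, (\ref{locate}) and (\ref{geom}). Under the additional assumption, $\Ken=\{1\}$ at $\ell=\alpha$, so $p_w^t=(1+o(1))2^{-m}$ whenever $w/n\to\alpha$. Fix an integer $C\ge0$ and put $s=s^*+C$. By (\ref{ratio}), $\Lambda_s=O(1)$. Every codeword support is an SS. The mean number of other SSs of size at most $s$ is $\sum_{w=1}^s\binom nw(p_w^t-2^{-m})$, which is $o(1)$ because the weights up to $s-\sqrt n$ are negligible. The two distances therefore differ with probability at most $\Pr[\Delta>s^*+C]+o(1)$. Let $C\to\infty$.

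(b) Put $\omega=(n-w^+)/(w^++1)\to\infty$, and let $s_0\le w^+$ be the first index with $\Lambda_{s_0}\ge\omega^{-1/2}$. Then $\Lambda_{s_0-1}\to0$, and $\Lambda_{s_0+1}\ge\omega^{1/2}$ by (\ref{geom}).

(c) Let $w=z+y$ be an integer with $y$ bounded. Then $L\le w=O(L+\log n)$ and $\ln t=\Theta(\log n)$. Hence $x_w=2^{-y}w(\ln t)/t\to0$ and $\ln\binom nw=(1+o(1))w\ln t$. Lemma \ref{lemW} gives
\[
\ln S_w=(1-2^{-y}+o(1))\,w\ln t,
\]
and $\Lambda_w=(1+o(1))S_w$ by (\ref{geom}). Apply Theorem \ref{thlaw} at $\lfloor z-\gamma\rfloor$ and $\lceil z+\gamma\rceil$.
\eop
\end{corollary}

\begin{example}
Let $n=100$, $m=50$ and $L=5$. Equations (\ref{Sw}) and (\ref{exact}) give $\Lambda_5\approx1.1\times10^{-5}$, $S_6\approx0.083$ and $S_7\approx1.6\times10^3$. Used as an approximation at this length, the limit law assigns probability $0.92$ to $\Delta=7$. The matrix sampled in \cite{W} with these parameters has stopping distance $7$ and $1365$ SSs of that size.
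\eop
\end{example}

\section{Conclusion}
For a fixed number of sub-blocks, the growth rate, the critical exponent and the BP block error exponent of the redundant random ensemble have been determined. For every extension degree, the average SS weight distribution has been shown to determine the limit law of the stopping distance.

In terms of decoding complexity, the ensemble with fixed $t$ reaches the GV distance exactly when its number of rows is at least $3^{\delta n-o(n)}$. This threshold is specific to the sub-block construction: sampling from the whole dual code achieves the same distance with $2^{\delta n+o(n)}$ rows \cite{HS}. A rate of convergence in Theorem \ref{thlaw}, and the corresponding results for extensions of sparse ensembles, are not obtained here.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lemtech}}
Write $p=p_w$, and note that $n=\Theta(tL)$. Since $w$ is critical,
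\begin{equation}\label{basic}
w\le L+\lceil3\log n\rceil,\qquad t\log(1/p)\le\log\binom nw+O(1).
\end{equation}
Put $\eta\defeq(L\log t)/t$. If $L>n^{1/4}$, then $w\le2L$ and $\log\binom nw=O(L\log t)$. Also $p\le2^{w-L}$, since a stopped sub-block has a nonzero kernel vector supported in $T$. Hence
\begin{equation}\label{eta}
L>n^{1/4}\quad\mbox{implies}\quad\log(1/p)=O(\eta)\ \mbox{ and }\ w=(1+o(1))L.
\end{equation}
By splitting the sequence, we may treat the following ranges of $L$ separately.

\subsection*{The range $L\le\max\{n^{1/4},t^{5/4}\}$}
Take $j_0=a=\lceil w^{1/3}\rceil$. In this range, $t=\Omega(n^{4/9})$, $w=O(n^{5/9})$ and $w=O(t^{5/4})$. In particular, $aw=o(n)$.

{\em Proof of (i).}
Suppose first that $L\le n^{1/4}$, so that $w=O(n^{1/4})$ and $t=\Omega(n^{3/4})$. Lemma \ref{lemW} and (\ref{basic}) give $x_w=O((w\log n)/t)$. Thus $p\to1$ and $tx_w^2\to0$. Since $x_w\ge w2^{-w}$, we also get $\log n=O(w)$. For $j_0\le j\le w$, it follows that
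\[
tx_wj2^{-j}=O\bigl(w^32^{-w^{1/3}}\bigr)\to0,
\]
and the second bound in (\ref{cov}) proves (i).

Suppose next that $n^{1/4}<L\le t^{5/4}$. Then $\eta\le L^{1/5}\log t$, and (\ref{eta}) shows that $\eta+\log n=o(j_0)$. For $j\ge j_0$, the first bound in (\ref{cov}) gives
\[
0\le c_j/p-1\le2^{w-j-L}/p^2\le2^{-j_0+O(\eta+\log n)}=o(1/t).
\]
In both cases, $w\to\infty$.

{\em Proof of (ii).}
From $S_{w-1}=O(1)$ and $\binom n{w-1}\ge(n/w)^{w-1}$, we obtain $p_{w-1}\le\exp(-\Omega((w\log n)/t))$. By Lemma \ref{lemW}, $x_w\ge x_{w-1}/2\ge(1-p_{w-1})/2$, and so
\[
1-p\ge\frac{x_w}{1+x_w}\ge\frac{1-p_{w-1}}3 .
\]
Thus $t(1-p)=\Omega(\min\{t,w\log n\})$. By (i), $t(1-c_{j_0})=t(1-p)-o(1)$. Moreover $j_0^2\log n=o(\min\{t,w\log n\})$, because $j_0^2=O(w^{2/3})=O(t^{5/6})$ and $\log n=O(\log t)$. By (\ref{near}),
\[
\frac{t(1-c_1)}{j_0\log n}\ge\frac{t(1-c_{j_0})}{j_0^2\log n}\to\infty .
\]
The sum in (ii) is at most $n^{2j_0}c_1^t\le n^{2j_0}e^{-t(1-c_1)}$, which tends to zero.

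{\em Proof of (iii).}
The conditioning does not affect the columns outside $T$, and it leaves the sub-blocks independent. In one sub-block, the columns in $T\setminus A$ have density $g/p$ with respect to the uniform law, where $g$ is as in the proof of Lemma \ref{lempair} with $j=a$. The joint density over all sub-blocks has mean $1$ and second moment $(c_a/p)^t$, which tends to $1$ by (i). The Cauchy--Schwarz inequality gives (iii).

\subsection*{The range $L>\max\{n^{1/4},t^{5/4}\}$}
We first locate $w$ more precisely. Put $w'=L-\lfloor Lt^{-3/2}\rfloor$ and $k=\lceil2\log t\rceil$. Since
\[
u_{w',k}=(1-2^{-k})^{w'-k}2^{-k(k+L-w')},
\]
Theorem \ref{thbounds} gives
\[
t\log(1/p_{w'})=O\bigl(L/t+t\log^2t+Lt^{-1/2}\log t\bigr)=o(L).
\]
As $\binom n{w'}\ge2^{w'}$, we have $S_{w'}\to\infty$. Criticality forces $w\le w'$, so
\begin{equation}\label{gap}
w\le L,\qquad L-w+1\ge Lt^{-3/2}.
\end{equation}
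Take $j_0=\lceil C\eta\rceil$ for a sufficiently large constant $C$, and take $a=\lceil t^{2/3}\rceil$. By (\ref{eta}), both are at most $w$ for large $n$, and $aw=o(n)$.

{\em Proof of (i).}
For $j\ge j_0$, (\ref{cov}), (\ref{eta}) and (\ref{gap}) give $0\le c_j/p-1\le2^{-j}/p^2\le2^{-\eta}$. This is $o(1/t)$ because $\eta\ge t^{1/4}$.

{\em Proof of (ii).}
Since $n/j_0=O(t^2)$,
\[
\sum_{j<j_0}\binom wj\binom{n-w}j\le(en/j_0)^{2j_0}=2^{O((L\log^2t)/t)}.
\]
By (\ref{near}) and (\ref{gap}), $c_j^t\le2^{-L/\sqrt t}$ for all $j\ge1$. The product of these two bounds tends to zero.

{\em Proof of (iii).}
Consider the columns in $T\setminus A$ of one sub-block $G_i$. Their conditional law and the uniform law are both invariant under $GL_L(F_2)$, which acts transitively on linearly independent lists of $w-a$ columns. The distance between the two laws is therefore at most the sum of the two probabilities of linear dependence. Under the uniform law, this probability is at most $2^{w-a-L}\le2^{-a}$.

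Under the conditional law, put $k=\dim K_i(T)$. For $k>a/2$, Theorem \ref{thbounds} and (\ref{gap}) give
\[
\pi_{w,k}\le4\cdot2^{-k(k+L-w)}\le4\cdot2^{-k(k-1)-Lt^{-5/6}/2}.
\]
Since $\log(1/p)=O(\eta)=o(Lt^{-5/6})$, the conditional probability that $k>a/2$ is $O(2^{-a/2})$.

Given a value $k\le a/2$, the space $K_i(T)$ is generated by a $k\times w$ matrix with independent uniform nonzero columns, conditioned to have rank $k$. The columns of $G_i$ in $T\setminus A$ are dependent exactly when a nonzero vector of $K_i(T)$ vanishes on $A$. This means that the columns in $A$ of the generator matrix fail to span $F_2^k$. A uniform nonzero vector lies in a given hyperplane with probability less than $1/2$. Without the conditioning on the rank, the failure thus has probability at most $2^{k-a}\le2^{-a/2}$. Spanning implies rank $k$, so the conditioning cannot increase this probability.

The distance for one sub-block is therefore $O(2^{-a/2})=o(1/t)$. Summing over the $t$ independent sub-blocks proves (iii).
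\eop

\end{document}
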